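# Dependence, Production, and Asymmetry: An Impossibility Theorem for Actual Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent definitions of actual causation try to combine three principles. *Dependence* says that a but-for cause is a cause. *Production* says that a cause which is not a parent of the outcome acts through a child that is also a cause. *Asymmetry* excludes switches: if replacing one variable's mechanism changes its value but not the outcome, the two values cannot each be a cause in contrast to the other. We prove that no definition satisfies all three. One acyclic structural causal model with eleven binary endogenous variables suffices, whatever further information the definition consults.

We then determine where the principles are compatible. They are compatible on all finite-domain models with a given graph exactly when the but-for test already satisfies them there. They are compatible across all Boolean models built from given gates and constants exactly when the gates are all monotone or all affine. For a single binary model given by circuits, deciding compatibility is NEXP-complete. On a uniformly random Boolean mechanism, Production and Asymmetry force the rejection of asymptotically one quarter of the but-for causes that act through two redundant inputs. Allowing joint causes restores consistency on binary models, but a definition that is invariant under relabeling then needs irreducible causes of unbounded size.

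## 1 INTRODUCTION

A witness testifies, and a jury that would otherwise have agreed ends in deadlock. Did the testimony cause the deadlock? If so, must one of the votes it swayed be a cause too? Definitions of *actual causation* are meant to answer such questions, whether they arise in a courtroom or in the explanation of an automated decision.

These definitions are usually tested on a short list of examples, a practice criticized by Glymour et al. [2010] and Beckers [2026]. An alternative is to state general principles and seek a definition that obeys them [Beckers and Vennekens, 2018, Dyrkolbotn, 2017]. We show that three of the principles guiding this search contradict one another.

**Three principles.** Lee and Bareinboim [2026] propose to unify dependence and production. Their *productive actual causation* starts from a counterfactual test. It then requires a chain to the outcome whose links are themselves causes. Finally, it imposes an asymmetry between the actual value and its alternative, which is aimed at cases of the following kind.

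**Example 1.1** (Switch [Hall, 2000])**.** A lever sends a train down one of two tracks, and the tracks rejoin before the station. Each position of the lever has the same claim to cause the arrival. Asymmetry forbids accepting both claims. □

Their definition separates this case from preemption and overdetermination. A difficulty appears when one event moves two switches at once.

**Example 1.2** (Hung jury)**.** Three jurors must be unanimous. A witness persuades the first two to convict, while the third votes to acquit regardless. Without the testimony all three would have acquitted, so the deadlock depends on it. The testimony acts only through the first two votes. Yet each of these votes is a switch: had it alone been different, the jury would still have split two to one, with that juror again in the majority. □

Each definition we examine violates one of the principles here (Table 1). In particular, productive actual causation rejects the testimony, although it is a but-for cause. We prove that no revision of these definitions can avoid such failures in general.

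**Prior work.** Asymmetry originates in Sartorio's [2005] difference-making principle. The closest precedent for our result is Sartorio [2006], who argues from a railway case that a disjunctive fact can cause an outcome although neither disjunct does. That argument relies on judgments about the case. Ours assumes no verdict on any example.

Hall [2004] argues that dependence conflicts with transitivity, spatiotemporal locality, and intrinsicness. Beckers and Vennekens [2017] study the conflict between transitivity and asymmetry. We assume none of Hall's three conditions. Transitivity joins causal links into a cause, whereas Production only asks that a cause have links. Related axiomatic work concerns responsibility gaps [Braham and van Hees, 2011, Hiller et al., 2021, Naumov and Tao, 2025] and counterfactual explainers [Amgoud and Cooper, 2026], under different axioms.

**Our approach.** We treat a definition as an arbitrary table of verdicts and ask whether any table obeys the principles. Production forces each context to accept enough causes, while Asymmetry prevents neighboring contexts from accepting the same ones. Our contributions are as follows.

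1. We prove that the principles are incompatible on one binary model (Thm. 3.3). Inserting intermediates along its pathways does not help (Cor. 3.4).
2. We give necessary and sufficient conditions for compatibility on a causal graph with arbitrary finite domains (Thm. 4.1) and on a set of Boolean gates (Thm. 4.2). For individual binary models given by circuits, the question is NEXP-complete (Thm. 4.3).
3. We analyze two relaxations. On uniformly random Boolean mechanisms we find the optimal asymptotic failure rate (Thm. 5.1). For joint causes in binary models we prove consistency, and show that invariance under relabeling rules out any bound on their size (Thm. 5.3).

**Paper organization.** Sec. 2 fixes notation. Sec. 3 states the principles and proves the impossibility theorem. Sec. 4 characterizes compatibility, Sec. 5 treats the relaxations, and Sec. 6 concludes. The remaining proofs are in App. A.

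## 2 BACKGROUND

### 2.1 STRUCTURAL CAUSAL MODELS

A *structural causal model* (SCM) $\mathcal M$ has exogenous variables $\mathbf U$ and finitely many endogenous variables $\mathbf V$, all with finite domains. Each $V\in\mathbf V$ is computed by a function $f_V$ from exogenous variables and from its endogenous *parents*. A function may ignore some of its arguments. The graph with edges from parents to children is acyclic.

A *world* $\omega=(\mathcal M,\mathbf u)$ is a model together with a *context* $\mathbf u$, which assigns values to $\mathbf U$. Its equations are those of $\mathcal M$ with $\mathbf u$ substituted, and their solution gives the *actual* values. Replacing the equation of $X$ by the constant $x'$ gives the world $\omega_{X=x'}$, in which $V$ takes the value $V_{x'}$. Two worlds *differ only at* $X$ if they have the same variables, domains, and equations, except possibly for the equation of $X$.

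Throughout, we fix an effect $Y=y$ and ask for causes only in worlds where it holds. We call $X$ a *but-for cause* if $Y_{x'}\ne y$ for some $x'$. For $v\in\{0,1\}^n$ and $S\subseteq[n]$, the vector $v\oplus S$ is $v$ with the coordinates in $S$ flipped. We write $v\oplus i$ for $v\oplus\{i\}$.

### 2.2 DEFINITIONS OF ACTUAL CAUSATION

A set of actual parent values is *sufficient* for $Z=z$ if it forces $f_Z$ to return $z$. Each member of a minimal sufficient set is a *direct NESS cause* of $Z=z$. A *NESS cause* is linked to the effect by a chain of direct NESS causes [Wright, 1985, Beckers, 2021].

The BV definition accepts a NESS cause $X=x$ if some $x'\neq x$ is not a NESS cause of $Y=y$ in $\omega_{X=x'}$. CNESS makes this comparison only along subpaths of an actual chain [Beckers, 2021]. An $\mathrm{HP_m}$ cause is a minimal set of variables on which some intervention changes $Y$, while some other variables are held at their actual values [Halpern, 2015].

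**Definition 2.1** (Productive cause [Lee and Bareinboim, 2026, Def. 3.3])**.** $X=x$ is a *productive cause* of $Y=y$ if there are $x'\neq x$, a set $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$ of variables left unchanged by $do(x')$, and values $\mathbf w'$ for $\mathbf W$ with the following properties.

- **C1.** $Y_{x',\mathbf w'}\ne y$. No intervention on a proper subset of $\{X\}\cup\mathbf W$ changes $Y$, where $X$ receives $x'$ if included.
- **C2.** Some directed path from $X$ to $Y$ avoids $\mathbf W$, and each of its interior variables changes under $do(x',\mathbf w')$. Each is also a productive cause, with its changed value as the alternative and with the same witness $(\mathbf W,\mathbf w')$.
- **C3.** In $\omega_{X=x'}$, the value $x'$ does not satisfy C1–C2 for $Y=y$.

Their algorithm lets each interior variable choose its own witness. Our claims hold under either reading.

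## 3 THE IMPOSSIBILITY THEOREM

### 3.1 FORMAL PRINCIPLES

A *definition* assigns to each world $\omega$ in some class a set $\mathcal C(\omega)$ of pairs $(X,x')$, where $X\ne Y$ and $x'$ is a non-actual value of $X$. The pair says that $X$ having its actual value rather than $x'$ causes $Y=y$. For binary $X$ we simply say that $X$ is a cause.

A definition need not be computable or treat similar worlds alike. An account that uses normality, timing, or probability is a definition in this sense once that information is supplied.

**Definition 3.1** (The three principles)**.**

- **Dependence.** If $Y_{x'}\ne y$ in $\omega$, then $(X,x')\in\mathcal C(\omega)$.
- **Production.** If $(X,x')\in\mathcal C(\omega)$ and $X$ is not a parent of $Y$, then $(Z,z')\in\mathcal C(\omega)$ for some child $Z$ of $X$. Here $z'$ must be a value that the equation of $Z$ returns on some parent assignment with $X=x'$.
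- **Asymmetry.** Suppose $\omega$ and $\omega'$ differ only at $X$, give it distinct values $x$ and $x'$, and both have $Y=y$. Then $(X,x')\notin\mathcal C(\omega)$ or $(X,x)\notin\mathcal C(\omega')$.

The principles are *compatible* on a class of worlds if some definition satisfies all three there. They are compatible on an SCM if they are compatible on its worlds with $Y=y$.

Production is a weak form of C2. Asymmetry allows one of the two values to be a cause, so arbitrary tie-breaking is permitted.

**Relation to C3.** BV and C3 compare $\omega$ only with the submodel $\omega_{X=x'}$. That special case implies Asymmetry provided a cause remains a cause when its actual value is set by intervention. Indeed, $(X,x)\in\mathcal C(\omega')$ then gives $(X,x)\in\mathcal C(\omega'_{X=x'})=\mathcal C(\omega_{X=x'})$.

The proviso matters. Without it, a definition could pass the submodel test by using but-for dependence for variables with constant equations and NESS for all others. Such a definition accepts the lever of Ex. 1.1 as soon as the model records who moved it.

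**Any two principles are compatible on binary worlds.** The empty definition satisfies Production and Asymmetry. NESS satisfies Dependence and Production (Lem. A.1). The but-for test satisfies Dependence, and it satisfies Asymmetry because the hypotheses of that principle imply $Y_{x'}=y$ in $\omega$.

### 3.2 MAIN RESULT

**Definition 3.2** (Jury models)**.** Let $f:\{0,1\}^n\to\{0,1\}$, and let $\mathcal R$ be a family of nonempty subsets of $[n]$. The binary SCM $\mathcal M(f,\mathcal R)$ has a variable $R_S$ with constant equation $R_S=1$ for each $S\in\mathcal R$, together with

$$X_i=\begin{cases}U_i&\text{if }R_S=1\text{ for every }S\in\mathcal R\text{ containing }i,\\ 1-U_i&\text{otherwise,}\end{cases}\qquad Y=f(X_1,\dots,X_n).$$

The effect is $Y=1$.

One may read $R_S$ as testimony on which the jurors in $S$ rely. In context $v$ the votes are $v$, and under $do(R_S=0)$ they are $v\oplus S$. The contexts $v$ and $v\oplus i$ give worlds that differ only at $X_i$.

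We view $K=f^{-1}(1)$ as a graph, with an *edge* between points that differ in one coordinate. A point $v$ *concedes* its edge to $v\oplus i$ if $X_i$ is not a cause in context $v$.

**Key idea.** Asymmetry makes some endpoint concede each edge. Dependence and Production limit how many edges a point can concede. We choose $f$ so that there are too many edges.

**Theorem 3.3** (Impossibility)**.** *There is an SCM with eleven binary endogenous variables on which no definition satisfies Dependence, Production, and Asymmetry.*

*Proof.* Take four jurors, where conviction needs three votes and acquittal must be unanimous. Thus $f(v)=1$, meaning deadlock, exactly when $v$ has one or two ones. Let $\mathcal R$ consist of all six pairs. The graph $K$ has $4+6=10$ points and $4\cdot 3=12$ edges.

Suppose a definition satisfies the principles. Let $v\in K$ have edges in distinct directions $i$ and $j$. Then $v\oplus\{i,j\}$ has three ones or none, so $R_{\{i,j\}}$ is a but-for cause in context $v$. By Dependence it is a cause. By Production, so is $X_i$ or $X_j$. Hence each point concedes at most one edge.

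By Asymmetry, every edge is conceded by at least one endpoint. Therefore $12\le 10$, a contradiction. □

The proof applies Asymmetry only to variables whose sole child is $Y$. It therefore also covers versions of asymmetry that, like CNESS, compare the two values along the same path.

### 3.3 GRANULARITY

Lee and Bareinboim [2026] resolve the tension between switching and preemption by refining the model, either by adding intermediates or by distinguishing more outcomes. The second route changes the effect being explained. The next result shows that the first leaves our conflict in place.

**Corollary 3.4.** *Let $K$ be as in Thm. 3.3. Let $\omega_v$, for $v\in K$, be worlds with $Y=y$ that contain binary variables $X_1,\dots,X_4$, variables $R_{\{i,j\}}$, and any others. Suppose that:*

1. *$X_i=v_i$ in $\omega_v$, and neighbors $\omega_v,\omega_{v\oplus i}$ differ only at $X_i$;*
2. *$R_{\{i,j\}}$ is a but-for cause in $\omega_v$ whenever $v\oplus\{i,j\}\notin K$;*
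3. *every directed path from $R_{\{i,j\}}$ to $Y$ contains $X_i$ or $X_j$.*

*Then the principles are incompatible on these ten worlds.*

*Proof.* Iterating Production from a cause gives a directed path to $Y$ on which every variable before $Y$ is a cause. So if $R_{\{i,j\}}$ is a cause, then so is $X_i$ or $X_j$. The count in Thm. 3.3 now applies unchanged. □

### 3.4 COMPARISON WITH PRIOR WORK

Ex. 1.2 is $\mathcal M(f,\{\{1,2\}\})$ in context $(1,1,0)$, where $f=1$ when the three votes are not all equal.

**Proposition 3.5.** *On this model, the definitions of Sec. 2.2 give the verdicts and violate the principles shown in Table 1.*

Table 1: Verdicts on the hung jury.

| Definition | Testimony is a cause | Votes 1 and 2 are causes | Principle violated |
|---|---|---|---|
| But-for; $\mathrm{HP_m}$ (singletons) | yes | no | Production |
| BV; CNESS | yes | no | Production |
| NESS; $\mathrm{HP_m}$ (members of causes) | yes | yes | Asymmetry |
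| Productive causation | no | no | Dependence |

## 4 COMPATIBILITY AND COMPLEXITY

We now ask which restrictions on models remove the conflict, beginning with the graph.

**Theorem 4.1** (Graphical criterion)**.** *For a directed acyclic graph $G$ with a vertex $Y$, the following are equivalent.*

1. *The principles are compatible on every finite-domain SCM with graph $G$, for every value $y$.*
2. *Every ancestor $X\neq Y$ of $Y$ has a child, possibly $Y$ itself, that lies on all directed paths from $X$ to $Y$.*
3. *The but-for test satisfies the principles on the class of all worlds with graph $G$.*

Thus no definition can guarantee the principles on a graph where the but-for test cannot. Condition 2 holds for the usual Suzy–Billy preemption graph. It fails for the four-vertex diamond that underlies both the switch and the firing squad. The proof that the condition is necessary uses non-binary variables.

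Next we restrict the mechanisms. For a set $\Gamma$ of Boolean functions, a *$\Gamma$-world* is a binary world in which each equation is a constant, or a member of $\Gamma$ applied to variables and constants.

**Theorem 4.2** (Gate dichotomy)**.** *The principles are compatible on the class of all $\Gamma$-worlds if and only if every function in $\Gamma$ is monotone or every function in $\Gamma$ is affine over $\mathbb F_2$. NESS satisfies them in the first case, and the but-for test satisfies them in the second.*

One might still hope for a definition that obeys the principles on each model where this is possible. Such a definition would have to solve a very hard problem.

**Theorem 4.3** (Complexity)**.** *Given a binary SCM whose equations are Boolean circuits, and an effect $Y=y$, deciding whether the principles are compatible on it is NEXP-complete.*

**Corollary 4.4.** *Suppose a definition gives verdicts on all such SCMs and satisfies the principles on each one where they are compatible. Then its verdicts cannot be computed in polynomial time. They cannot be computed in polynomial space unless $\mathrm{PSPACE}=\mathrm{NEXP}$.*

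For comparison, the algorithm for productive causation can be run in polynomial space [Lee and Bareinboim, 2026, Lem. E.2].

## 5 RELAXING THE PRINCIPLES

### 5.1 TOLERATING EXCEPTIONS

Let $\mathcal M(f)$ be the jury model in which $\mathcal R$ consists of all pairs. Call $(v,\{i,j\})$ a *critical case* if

$$f(v)=f(v\oplus i)=f(v\oplus j)=1,\qquad f(v\oplus\{i,j\})=0.$$

In a critical case, $R_{\{i,j\}}$ is a but-for cause acting through two individually redundant inputs.

**Theorem 5.1** (Random mechanisms)**.** *Choose $f:\{0,1\}^n\to\{0,1\}$ uniformly at random. With probability tending to $1$ as $n\to\infty$, the following hold on $\mathcal M(f)$.*

1. *Every definition satisfying Production and Asymmetry rejects $R_{\{i,j\}}$ in at least a fraction $1/4-o(1)$ of the critical cases.*
2. *Every definition satisfying Dependence and Production violates Asymmetry on a fraction $1-o(1)$ of the edges of $K$.*

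*The constant $1/4$ is optimal. For every $f$, some definition satisfying Production and Asymmetry on $\mathcal M(f)$ rejects $R_{\{i,j\}}$ in at most a quarter of the critical cases.*

The optimal rate is attained in expectation by tossing a coin for each edge. On almost all mechanisms, no definition does asymptotically better.

### 5.2 JOINT CAUSES

A natural response to Ex. 1.2, in the spirit of Sartorio [2006], is that the two votes form a cause together although neither is one alone. Lee and Bareinboim [2026] leave joint causes to future work.

**Definition 5.2** (Joint principles)**.** A *joint definition* assigns to each binary world a family of nonempty subsets of $\mathbf V\setminus\{Y\}$, called causes. The principles become the following.

- **Dependence.** If $X$ is a but-for cause, then $\{X\}$ is a cause.
- **Production.** If $\{X\}$ is a cause and $X$ is not a parent of $Y$, then some set of children of $X$ is a cause.
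- **Asymmetry.** Suppose the worlds $\omega_s$, for $s\in\{0,1\}^S$, differ only in the equations of $S$, and $\omega_s$ has $S=s$ and $Y=y$. Then $S$ fails to be a cause in at least one of them.

A definition is *structural* if its verdicts are invariant under renaming the variables other than $Y$ and relabeling their values.

**Theorem 5.3** (Joint causes)**.**

1. *For every $r\ge2$ there is a binary world in which every structural joint definition satisfying Def. 5.2 accepts a cause of size $r$ and none of its proper subsets.*
2. *Every definition $\mathcal C$ satisfying Production and Asymmetry on binary worlds extends to a joint definition satisfying Def. 5.2. The extension is structural if $\mathcal C$ is. It adds nothing in worlds where $\mathcal C$ already accepts all but-for causes.*

## 6 CONCLUSION

Dependence, Production, and Asymmetry cannot all hold of single-variable causes. Every account must sometimes reject a but-for cause, accept a cause that acts through no cause, or accept both positions of a switch. The graphical criterion and the gate dichotomy identify the classes of each kind on which this choice can be avoided. Joint causes also avoid it on binary models, but a structural account must let them grow without bound.

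Two questions remain open. One is the graphical criterion when all variables are binary. The other is how fast the required size of joint causes grows with the model.

## A PROOFS

### A.1 TWO LEMMAS

**Lemma A.1.** *On binary worlds, NESS satisfies Dependence and Production.*

*Proof.* The claim about Dependence is known [Beckers, 2021, Thm. 2], and we include its short proof. Suppose flipping $X$ changes a variable $V\ne X$. A minimal sufficient set for the actual value of $V$ must contain a parent that also changes. That parent is a direct NESS cause of $V$. If $Y$ changes, repeating this step backward from $Y$ must end at $X$, which gives a NESS chain.

For Production, let $Z$ follow $X$ on a NESS chain. Since $X$ is not a parent of $Y$, we have $Z\ne Y$, and $Z$ is a NESS cause of the effect. Removing $X$ from a minimal sufficient set for $Z$ that contains it destroys sufficiency. So the equation of $Z$ returns its non-actual value on some assignment in which $X$ is flipped. □

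**Lemma A.2.** *The principles are compatible on $\mathcal M(f,\mathcal R)$ if and only if there are sets $C(v)\subseteq[n]$, for $v\in K$, such that:*

- *(a) $i\in C(v)$ whenever $v\oplus i\notin K$;*
- *(b) $S\cap C(v)\ne\emptyset$ whenever $S\in\mathcal R$ and $v\oplus S\notin K$;*
- *(c) $i\notin C(v)\cap C(v\oplus i)$ whenever $v\oplus i\in K$.*

*Proof.* Given a definition satisfying the principles, let $C(v)$ index the $X_i$ that are causes in context $v$. Dependence gives (a). Dependence and Production, applied to $R_S$, give (b). Asymmetry gives (c).

Conversely, declare $X_i$ a cause when $i\in C(v)$, and declare $R_S$ a cause when it is a but-for cause. Dependence follows from (a). Production follows from (b), since $R_S=0$ flips each child of $R_S$. Two distinct contexts differ only at one variable exactly when they are $v$ and $v\oplus i$, so (c) gives Asymmetry. □

### A.2 THE HUNG JURY

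*Proof of Prop. 3.5.* Write $R=R_{\{1,2\}}$. Setting $R=0$ gives votes $(0,0,0)$ and $Y=0$. So the but-for test, $\mathrm{HP_m}$, and NESS accept $R$. BV and CNESS accept it too, since $Y=1$ fails in $\omega_{R=0}$.

The two votes are symmetric, so consider $X_1$. Flipping it leaves $Y=1$, whichever variables are held at their actual values. Hence it is neither a but-for cause nor a singleton $\mathrm{HP_m}$ cause. It does belong to the $\mathrm{HP_m}$ cause $\{X_1,X_2\}$ and to the minimal sufficient set $\{X_1=1,X_3=0\}$.

Now let the votes be $(0,1,0)$, either by intervening on $X_1$ or by changing $U_1$. Then $X_1$ belongs to the $\mathrm{HP_m}$ cause $\{X_1,X_3\}$ and to the minimal sufficient set $\{X_1=0,X_2=1\}$. So NESS and membership in an $\mathrm{HP_m}$ cause violate Asymmetry, while BV and CNESS reject $X_1=1$.

For productive causation, work in $\omega_{X_1=0}$. The variable $X_3$ is an eligible witness, and $do(X_1=1,X_3=1)$ gives $Y=0$. No intervention on $X_1$ alone or on $X_3$ alone does so. Thus $X_1=0$ satisfies C1, and it satisfies C2 along the edge $X_1\to Y$. Hence $X_1=1$ fails C3, and so does $X_2=1$. Every path from $R$ to $Y$ contains one of them, so $R$ fails C2. □

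### A.3 GRAPHS AND GATES

*Proof of Thm. 4.1.* That 3 implies 1 is immediate.

*2 implies 3.* Only Production needs checking. Suppose $Y_{x'}\ne y$ and $X$ is not a parent of $Y$. Then $X$ is an ancestor of $Y$, so it has a child $Z\neq Y$ on all its paths to $Y$. Put $z'=Z_{x'}$. Then
$$Y_{z'}=Y_{x',z'}=Y_{x'}\neq y.$$
The first equality holds because fixing $Z$ blocks every path from $X$ to $Y$. The second holds because $Z$ already equals $z'$ under $do(x')$. Hence $z'$ is non-actual and $(Z,z')$ passes the but-for test.

*1 implies 2.* Suppose an ancestor $X$ violates condition 2. We construct a model on which the principles are incompatible.

**Step 1: Two paths.** Among the vertices other than $X$ that lie on every path from $X$ to $Y$, let $D$ be the first in topological order. By assumption, $D$ is not a child of $X$. No vertex outside $\{X,D\}$ lies on every path from $X$ to $D$, since it would contradict the choice of $D$. By Menger's theorem there are two internally disjoint paths from $X$ to $D$.

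Choose these paths with least total length, and let $A$ and $B$ be their second vertices. Also fix a path from $D$ to $Y$. On these three paths, $A$ and $B$ are the only children of $X$. Any other child would either shorten one of the first two paths or give a path from $X$ to $Y$ that avoids $D$.

**Step 2: The model.** Let $L$ be the set of two-element subsets of $[4]$. Give $X$ the domain $\{0\}\cup([4]\times L)$ and the constant equation $X=0$. Let $A$ range over $[4]$ and $B$ over $L$. Set $(A,B)=(U_A,U_B)$ when $X=0$, and $(A,B)=X$ otherwise.

The later interior vertices of the two paths copy their predecessors. Set $D=1$ if the element it receives belongs to the pair it receives, and $D=0$ otherwise. The path from $D$ to $Y$ copies $D$. All other equations are constant. The effect $Y=1$ holds in the twelve contexts $(a,b)$ with $a\in b$.

**Step 3: The count.** Fix such a context. Let $a'$ be the other element of $b$, and let $b'\neq b$ be a pair containing $a$. Then $a'\notin b'$, so $do(X=(a',b'))$ gives $Y=0$. By Dependence and Production, $(A,a')$ or $(B,b')$ is a cause, because constant equations return no non-actual value.

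So every context is of at least one of two types. In the first, $(A,a')$ is a cause. In the second, $(B,b')$ is a cause for both choices of $b'$. By Asymmetry, there is at most one context of the first type for each $b$, and at most one of the second type for each $a$. Hence $12\le6+4$, a contradiction. □

*Proof of Thm. 4.2.* Suppose all gates are monotone. By Lem. A.1, it suffices to check Asymmetry for NESS. Let $X=x$ be a direct NESS cause of $Z=z$. Then, for some values of the other parents, the equation of $Z$ returns $z$ at $X=x$ and $1-z$ at $X=1-x$. Monotonicity forces $x=z$. Every NESS cause of $Y=y$ therefore has value $y$, which gives Asymmetry.

Suppose all gates are affine. It suffices to check Production for the but-for test. Let $a_{XZ}\in\mathbb F_2$ be the coefficient of $X$ in the equation of $Z$. Let $b(X)\in\mathbb F_2$ be the change in $Y$ when $X$ is flipped, with $b(Y)=1$. By linearity, $b(X)=\sum_Z a_{XZ}\,b(Z)$ for $X\neq Y$. If $b(X)=1$, some child $Z$ has $a_{XZ}=b(Z)=1$. When $X$ is not a parent of $Y$, this child is the required cause.

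Otherwise $\Gamma$ contains a non-monotone function and a non-affine function. By Post's [1941] completeness criterion, $\Gamma$ and the two constants then compute every Boolean function. Moreover, fixing all but one argument of the non-monotone function suitably gives negation as a single gate.

We now simulate the model of Thm. 3.3, keeping the constant equations $R_{\{i,j\}}=1$. For each $i$ and each $c\in\{0,1\}$, build a separate circuit on the three variables $R_{\{i,j\}}$. Its output $Z_i^c$ is the negation of the value prescribed for $X_i$ when $U_i=c$. In $\omega_v$, set $X_i=\neg Z_i^{v_i}$. A further circuit on $X_1,\dots,X_4$ makes $Y=y$ exactly on $K$. These ten $\Gamma$-worlds satisfy the hypotheses of Cor. 3.4. □

### A.4 COMPLEXITY

*Proof of Thm. 4.3.* For membership in NEXP, guess the verdict on every variable in every context. All three principles can then be checked by enumeration in exponential time.

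For hardness we reduce from Succinct 3SAT, which is NEXP-complete [Papadimitriou, 1994, Ch. 20]. After padding, the clauses and variables of the formula are indexed by $\{0,1\}^m$, with $m\ge1$. A circuit maps a clause $c$ and a position $t\in\{1,2,3\}$ to a literal $\ell(ct)=xs\in\{0,1\}^{m+1}$, where $x$ is a variable and $s$ is its sign. The question is whether the formula is satisfiable.

We may assume that no clause repeats one literal three times. To arrange this, replace each such clause by $(\ell\vee\ell\vee z)$ and $(\ell\vee\ell\vee\neg z)$ for a fresh variable $z$, and duplicate every other clause.

**Step 1: The mechanism.** Divide the input coordinates into blocks $A_1,\dots,A_{m+1}$ and $B_1,\dots,B_{m+1}$. The block $A_{m+1}$ has three coordinates, one for each position $t$. Every other block has two, one for each bit.

We encode a pair of strings $(\alpha,\beta)$ as follows. The $j$th symbol of $\alpha$ sets its coordinate in $A_j$ to $1$, and the $j$th symbol of $\beta$ does the same in $B_j$. All remaining coordinates are $0$.

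Consider the following sequence of length pairs, called *stages*:
$$(m,0),\ (m{+}1,0),\ (m{+}1,1),\dots,(m{+}1,m{+}1),\ (m,m{+}1),\dots,(0,m{+}1),\ (0,m).$$
Let $K$ consist of the encodings for which $(|\alpha|,|\beta|)$ is a stage and, if $|\alpha|=m+1$, the string $\beta$ is a prefix of $\ell(\alpha)$. Let $f$ be the indicator of $K$. Let $\mathcal R$ consist of $A_{m+1}$, $B_{m+1}$, and all pairs of coordinates from different blocks. Circuits for $\mathcal M(f,\mathcal R)$ can be constructed in polynomial time.

**Step 2: The graph $K$.** Two encodings are adjacent exactly when one extends the other by one symbol. Two stages are at distance one only if they are consecutive. So every edge joins consecutive stages, and we call its ends *backward* and *forward*. The edges between successive stages use the blocks
$$A_{m+1},\ B_1,\dots,B_{m+1},\ A_{m+1},\ A_m,\dots,A_1,\ B_{m+1}$$
in this order. Consecutive entries of this list are distinct.

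Call a point *inner* if it is in neither the first nor the last stage. Its *literal* is $\ell(\alpha)$ if $|\alpha|=m+1$, and $\beta$ otherwise. Each inner point has exactly one forward neighbor, and adjacent inner points have the same literal. Every edge therefore carries a literal.

Write $\varepsilon$ for the empty string. A *clause point* $(c,\varepsilon)$ has three edges, carrying the literals of $c$. A *variable point* $(\varepsilon,x)$ has two, carrying $x0$ and $x1$. Moving forward from an edge with literal $xs$ leads to $(\varepsilon,x)$.

Let $v$ be an inner point, with an edge to the previous stage in direction $i$ and an edge to the next stage in direction $j$. We claim that
$$\{i,j\}\in\mathcal R\quad\text{and}\quad v\oplus\{i,j\}\notin K.\tag{1}$$
The first assertion holds because $i$ and $j$ lie in different blocks. If $v\oplus\{i,j\}$ were in $K$, it would be adjacent to both $v\oplus i$ and $v\oplus j$, and so would lie in the stage of $v$. Its edge to $v\oplus i$ has direction $j$, whereas edges between those stages use the block of $i$. This proves (1).

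**Step 3: Compatibility implies satisfiability.** Take sets $C(v)$ as in Lem. A.2. Say that $v$ *claims* its edge in direction $i$ if $i\in C(v)$.

At a variable point, flipping all of $B_{m+1}$ gives an invalid encoding. By (b), the point claims one of its two edges. Choose such an edge and make its literal false. This defines a truth assignment.

Suppose the edge from an inner point $v$ to the next stage is claimed by its forward end. By (c), $v$ does not claim it. By (1) and (b), $v$ then claims all its edges to the previous stage. By backward induction, every edge with a false literal is claimed by its forward end, and so not by its backward end.

At a clause point, flipping all of $A_{m+1}$ gives an invalid encoding. By (b), the point claims one of its three edges. The literal of that edge is true, so every clause is satisfied.

**Step 4: Satisfiability implies compatibility.** Fix a satisfying assignment. Let each edge be claimed by its backward end if its literal is true, and by its forward end otherwise. Also put in $C(v)$ every direction that leaves $K$. Then (a) and (c) hold.

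For (b), it suffices to show that $[n]\setminus C(v)$ contains no member of $\mathcal R$.

- At a clause point, this set is a proper subset of $A_{m+1}$, because the clause is satisfied.
- At a variable point, or at an inner point with a false literal, it has one element.
- At an inner point with a true literal, it consists of the directions to the previous stage, which lie in one block. If that block is $B_{m+1}$, there is one such direction. If it is $A_{m+1}$, there are at most two, since no clause repeats a literal three times.

So (b) holds, and Lem. A.2 gives compatibility. □

*Proof of Cor. 4.4.* Apply the definition to the model just constructed. The formula is satisfiable exactly when the resulting verdicts on the $X_i$ satisfy (a)–(c). If verdicts are computable in polynomial space, then so is this test, and $\mathrm{NEXP}=\mathrm{PSPACE}$.

If verdicts are computable in polynomial time, a violation of (a)–(c) has a certificate that can be checked in polynomial time. Then $\mathrm{NEXP}\subseteq\mathrm{coNP}$. This implies $\mathrm{NP}=\mathrm{coNP}$, and hence $\mathrm{NEXP}=\mathrm{NP}$, contradicting the nondeterministic time hierarchy theorem. □

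### A.5 RANDOM MECHANISMS

*Proof of Thm. 5.1.* Let $e$ be the number of edges of $K$, and let $q$ be the number of critical cases. The expectations of $|K|$, $e$, and $q$ are $2^{n-1}$, $n2^{n-3}$, and $\binom n2 2^{n-4}$. Changing one of the $2^n$ values of $f$ changes each count by at most $2n^2$. By the bounded differences inequality, with probability tending to $1$,
$$|K|\sim2^{n-1},\qquad e\sim n2^{n-3},\qquad q\sim n^22^{n-5}.$$

For $v\in\{0,1\}^n$ and $O\subseteq[n]$, let $z(v,O)$ count the pairs $\{i,j\}\subseteq O$ with $f(v\oplus\{i,j\})=0$. This is a sum of at most $n^2/2$ independent fair bits. By Hoeffding's inequality, the bound
$$z(v,O)\ge\tfrac14|O|(|O|-1)-n^{3/2}\tag{2}$$
fails with probability at most $\exp(-4n)$. There are $4^n$ choices of $(v,O)$, so (2) holds for all of them with probability tending to $1$.

Fix an $f$ with these properties, and fix any definition. Let $N(v)$ be the set of directions of the edges that $v$ concedes, and put $d_v=|N(v)|$.

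For part 1, Asymmetry gives $\sum_{v\in K}d_v\ge e$. Each pair counted by $z(v,N(v))$ is a critical case in which neither $X_i$ nor $X_j$ is a cause. By Production, $R_{\{i,j\}}$ is rejected there. By (2) and the Cauchy–Schwarz inequality, the number of such cases is at least
$$\frac{e^2}{4|K|}-|K|\Big(\frac n4+n^{3/2}\Big)=(1-o(1))\,n^22^{n-7}=\Big(\frac14-o(1)\Big)q.$$

For part 2, Dependence and Production give $z(v,N(v))=0$ for every $v\in K$. By (2), $d_v=O(n^{3/4})$. So only $O(|K|n^{3/4})=o(e)$ edges are conceded by either endpoint. Every other edge violates Asymmetry.

For optimality, fix any $f$. For each edge, choose independently and uniformly one endpoint to concede it. Accept $X_i$ in context $v$ unless $v$ concedes an edge in direction $i$. Accept a but-for cause $R_{\{i,j\}}$ whenever $X_i$ or $X_j$ is accepted, and accept nothing else. Production and Asymmetry hold. A critical case is rejected exactly when $v$ concedes both of its edges, which has probability $1/4$. Some choice therefore rejects at most $q/4$ critical cases. □

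### A.6 JOINT CAUSES

*Proof of Thm. 5.3.* For part 1 we use the parity checks of the Hamming code. Index the inputs $X_h$ by the nonzero vectors $h\in\mathbb F_2^r$. Put $\sigma(x)=\sum_h x_hh$, and let $f(x)=1$ exactly when $\sigma(x)\ne0$. Let $\mathcal R$ be the family of all bases of $\mathbb F_2^r$. For $r=2$, the function $f$ is the deadlock rule of Ex. 1.2.

Fix a basis $T$, let the context $v$ be its indicator vector, and put $\tau=\sigma(v)=\sum_{h\in T}h\neq0$. Then $R_T$ is a but-for cause. By Dependence and Production, the inputs indexed by some nonempty subset of $T$ form a cause. It remains to show that no proper subset does.

Suppose a nonempty $S\subsetneq T$ indexes a cause. Take any $S'\subseteq S$, and put
$$v'=v\oplus S',\qquad \tau'=\sigma(v')=\tau+\sum_{h\in S'}h.$$
Since $T$ is a basis, neither $\tau$ nor $\tau'$ lies in the span of $S$. In particular, $Y=1$ in context $v'$. There is also an invertible linear map $\gamma$ that fixes each element of $S$ and sends $\tau$ to $\tau'$.

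Rename each $R_B$ as $R_{\gamma B}$. Rename each $X_h$ as $X_{\gamma h}$, and relabel its values by $x\mapsto x+v_h+v'_{\gamma h}$ over $\mathbb F_2$. This carries the input equations in context $v$ to the input equations in context $v'$. It also preserves the equation of $Y$, because the image $\tilde x$ of an input vector $x$ satisfies
$$\sigma(\tilde x)=\gamma\sigma(x)+\gamma\tau+\tau'=\gamma\sigma(x).$$

The definition is structural and $\gamma$ fixes $S$, so $S$ indexes a cause in context $v'$. As $S'$ varies, these worlds differ only in the equations indexed by $S$, and they realize every setting of those inputs. This contradicts Asymmetry.

For part 2, call a subset of $\mathbf V\setminus\{Y\}$ *decisive* if some intervention on it changes $Y$. In every world, keep the causes of $\mathcal C$ as singletons. In worlds where $\mathcal C$ rejects some but-for cause, also add all minimal decisive sets. This construction preserves structurality, and it satisfies Dependence.

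For Production, a singleton from $\mathcal C$ is covered by hypothesis. An added singleton $\{X\}$ is a but-for cause. If $X$ is not a parent of $Y$, then setting its children to the values they take when $X$ is flipped changes $Y$. Its children therefore contain a minimal decisive set, which was also added.

For Asymmetry, take worlds $\omega_s$ as in Def. 5.2. Setting $S=s'$ in any of them reproduces the actual values of $\omega_{s'}$, and so leaves $Y=y$. Hence $S$ is decisive in none of them. If $S$ were a cause in all of them, it would be a singleton accepted by $\mathcal C$ under both of its values. This contradicts Asymmetry for $\mathcal C$. □
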